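# Finite-Length Convergence in Distributed Surrounding of a Planar Convex Region

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the controller of Lou and Hong for surrounding a compact convex set in the plane, with bounded time-varying communication weights. For uniformly strongly connected digraphs and consistent configurations, we prove that all trajectories have finite length, so the positions converge. The length is at most a network constant times the sum of the perimeter of the set and the largest initial distance to it. The surrounding error is $o(1/t)$, and this exponent is optimal. For arbitrary configurations on uniformly strongly connected or cut-balanced graphs, we prove that the projection vectors converge. For such graphs with unit weights and a dwell time, this gives a necessary and sufficient condition for all solutions to approach the set. Examples show that convergence of the positions can fail on uniformly rooted graphs and in dimension three.

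## I. Introduction

Set coordination problems ask a group of agents to take up positions relative to a region while using only information from their neighbors. Lou and Hong [1] introduced one such problem, in which planar agents surround a convex set at a common distance and a complex adjacency matrix prescribes the angles between their projection vectors. Their main result [1, Theorem 2] has two parts. If the prescribed angles are consistent and the graph is uniformly jointly strongly connected with a dwell time, the surrounding error tends to zero. If the angles are inconsistent and the graph is fixed and strongly connected, the agents approach the set.

The strongest extension known to us is due to Proskurnikov and Cao [2]. They proved the first part for bounded, uniformly strongly connected weights without a dwell time [2, Theorem 18]. For the cut-balanced graphs of [3] with strongly connected persistent interactions, they showed that the distances to the set become equal [2, Lemma 17]. These results give no rate, and they do not exclude a formation that drifts around the target forever.

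On a fixed undirected graph, the consistent system is a convex gradient flow in a suitable metric, and bounded orbits of such flows have finite length [4], [5]. Switching among convex gradient flows in one metric is treated in [6]. In our problem, however, the metric changes with the graph, and directed graphs do not have this gradient structure.

Our aim is to determine whether the agents come to rest, how far they travel, and how fast the error decays. We make three contributions, all for bounded weights.

1) Under the hypotheses of [2, Theorem 18], for any compact convex target, we bound the length of the trajectories and prove that the error is $o(1/t)$. No smoothness or curvature assumption is needed.

2) For every configuration, on uniformly strongly connected or cut-balanced graphs, we prove convergence of the projection vectors. For these graphs in the switching model of [1], the resulting criterion for approaching the set is necessary and sufficient.

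3) For consistent configurations on balanced, persistently connected graphs, we find the final distance exactly. Its computation was left open in [1] and [2, Remark 19].

Section II collects the tools and describes the model. Section III proves the results, Section IV shows their sharpness, and Section V concludes.

*Notation*: We write $\iota=\sqrt{-1}$ and $\langle z,z'\rangle=\operatorname{Re}(z\bar z')$. The projection onto $X$ is $P_X$, and $z^p=z-P_X(z)$, $|z|_X=|z^p|$. For $y\in\mathbb R^n$, $\operatorname{osc}y=\max_i y_i-\min_i y_i$ and $\|y\|=\sum_i|y_i|$. Also, $\operatorname{sinc}\theta=\sin\theta/\theta$ with $\operatorname{sinc}0=1$. Differential relations hold almost everywhere. The letters $C,c$ denote positive constants that depend only on the parameters $n,M,T,\delta$ introduced below.

## II. Preliminaries and Formulation

### A. Preliminaries

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. A *weak cycle* of a digraph on $\mathcal V$ is a closed walk that may traverse arcs in either direction. Weak connectivity and weak components likewise ignore directions.

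The communication weights $a_{ij}(t)\ge0$ are measurable, with $a_{ii}=0$ and $\sum_j a_{ij}(t)\le M$. Their Laplacian is given by $(L(t)y)_i=\sum_j a_{ij}(t)(y_i-y_j)$. We use two conditions.

- **(U)** *Uniform strong connectivity.* There are $T,\delta>0$ such that, for all $t\ge0$, the digraph $\mathcal G_t$ of arcs $(i,j)$ with $\int_t^{t+T}a_{ij}\ge\delta$ is strongly connected.
- **(B)** *Cut balance.* There is $K\ge1$ such that $\sum_{i\in S,j\notin S}a_{ij}(t)\le K\sum_{i\in S,j\notin S}a_{ji}(t)$ for all $S\subset\mathcal V$ and $t\ge0$.

An arc is *persistent* if $\int_0^\infty a_{ij}=\infty$. The persistent arcs form a digraph $\mathcal G_\infty$, which is strongly connected under (U).

We recall two standard facts about averaging. First, let $\dot y_i=\sum_j b_{ij}(t)(y_j-y_i)+e_i$ with locally bounded measurable $b_{ij}\ge0$. The transition matrices are stochastic, so for $t\ge s$,
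$$\min y(s)-\int_s^t\max_j|e_j|\le y_i(t)\le\max y(s)+\int_s^t\max_j|e_j|.\tag{1}$$
Second, the transition matrix $\Phi$ of $\dot y=-Ly$ satisfies $\Phi(t+T,t)\ge e^{-MT}\big(I+\int_t^{t+T}(a_{ij})\big)$ entrywise. Under (U), multiplying $n-1$ such factors gives
$$\Phi_{ij}(t,s)\ge\eta:=\big(e^{-MT}\min\{1,\delta\}\big)^{n-1}\quad\text{if }t-s\ge(n-1)T.\tag{2}$$

**Lemma 1.** *Let $y\ge0$ be locally absolutely continuous on $[t_0,\infty)$, with $\dot y=-Ly-\Delta$ and $\Delta\ge0$. Then $\max y$ is non-increasing. Under (U) or (B), $y$ converges and $\int_{t_0}^\infty\|\Delta\|<\infty$. Under (U), for $t\ge s\ge t_0$,*
$$\eta\int_s^t\|\Delta\|\le\max y(s)-\max y(t+(n-1)T),\tag{3}$$
$$\operatorname{osc}y(t)\le Ce^{-c(t-s)}\operatorname{osc}y(s)+C\int_s^te^{-c(t-u)}\|\Delta(u)\|\,du.\tag{4}$$

*Proof:* We have $y(t)=\Phi(t,s)y(s)-\int_s^t\Phi(t,u)\Delta(u)\,du$, which gives the monotonicity. Evaluating this formula at $t+(n-1)T$ and using (2) gives (3). A stochastic matrix with all entries at least $\eta$ multiplies oscillation by at most $1-\eta$, which gives (4). The remaining claims under (U) follow from (3) and (4).

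Under (B), we use [2, Theorem 11]: for bounded cut-balanced weights, every bounded solution of $\dot y\le-Ly$ converges, and $-Ly-\dot y$ is integrable. $\square$

Let $X\subset\mathbb C$ be nonempty, compact and convex, with perimeter $\ell$ (twice the length if $X$ is a segment). Both $P_X$ and $z\mapsto z^p$ are non-expansive, and $\nabla|z|_X^2=2z^p$. The next lemma splits motion around $X$ into turning of the normal and sliding of the projection point. Its measure $\mu$ is the classical length measure of $X$ [7].

**Lemma 2.** *There is a $2\pi$-periodic Borel measure $\mu$ on $\mathbb R$, with $\mu([0,2\pi))=\ell$, having the following property. Let $x(t)$ be a locally Lipschitz curve outside $X$. Write $x^p=re^{\iota\theta}$ with $\theta$ continuous, and put $\omega=\langle\dot x,\iota e^{\iota\theta}\rangle$. Then*
$$\dot r=\langle\dot x,e^{\iota\theta}\rangle,\qquad r\dot\theta=h\omega$$
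*for a measurable $h(t)\in[0,1]$. Moreover, for every bounded Borel function $g\ge0$ and all $a<b$,*
$$\Big|\int_a^bg(\theta)(\omega-r\dot\theta)\,dt\Big|\le\int g\,d\mu.\tag{5}$$

*Proof:* The set $\{z:|z|_X=1\}$ is a $C^1$ convex curve of length $\ell+2\pi$. Let $\gamma(\sigma)$, $\sigma\in\mathbb R$, be its periodic counterclockwise arclength parametrization. Its outer normal is $\gamma(\sigma)^p=e^{\iota\vartheta(\sigma)}$, with $\vartheta$ continuous and non-decreasing, and $\gamma'=\iota e^{\iota\vartheta}$. Since $z\mapsto z^p$ is non-expansive, $\vartheta$ is 1-Lipschitz. Hence $S(\sigma)=\sigma-\vartheta(\sigma)$ is non-decreasing, and it gains $\ell$ per period. Let $\mu$ be the image of $S'(\sigma)\,d\sigma$ under $\vartheta$.

The point $P_X(x)+x^p/r$ lies on this curve. It therefore equals $\gamma(\sigma(t))$ for a locally Lipschitz $\sigma(t)$, which can be chosen with $\theta=\vartheta(\sigma)$. Differentiating $x=\gamma(\sigma)+(r-1)e^{\iota\theta}$ gives
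$$\dot x=\Big(\dot r+\iota\Big(r\dot\theta+\frac{d}{dt}S(\sigma)\Big)\Big)e^{\iota\theta}.$$
Both $r\dot\theta$ and $\frac d{dt}S(\sigma)$ are nonnegative multiples of $\dot\sigma$, so $h$ exists. The integral on the left of (5) equals $\int_{\sigma(a)}^{\sigma(b)}g(\vartheta)S'\,d\sigma$, which proves (5). $\square$

### B. Problem Formulation

The desired angles are encoded by a matrix $W=(w_{ij})$ with zero diagonal whose nonzero entries have modulus one. These entries define the arcs of the *configuration graph* $\mathcal G^w$, and we require $a_{ij}\equiv0$ when $w_{ij}=0$. The agents obey
$$\dot x_i=\sum_j a_{ij}(t)m_{ij},\qquad m_{ij}=w_{ij}x_j^p-x_i^p.\tag{6}$$
The right side is globally Lipschitz in $x$. Thus a state prescribed at any time determines a unique solution on $[0,\infty)$. We write $r_i=|x_i|_X$ and $R=\max_i r_i$.

**Definition 1** ([1]). Set surrounding is achieved if $m_{ij}(t)\to0$ for every arc of $\mathcal G^w$ and every initial condition.

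A weak cycle is *consistent* if the product of its weights $w_{ij}$ is one, where an arc traversed backwards contributes $w_{ij}^{-1}$. We call $W$ consistent if all weak cycles of $\mathcal G^w$ are. In this case, propagating phases along a spanning forest gives unit numbers $q_i$ with $w_{ij}=\bar q_iq_j$ on all arcs, as in [1], [2]. We then put
$$p_i=q_ix_i^p,\qquad D=\max_{i,j}|p_i-p_j|,$$
and call $D$ the *surrounding error*. The vector $p_i$ is the projection vector of $q_ix_i$ relative to $q_iX$. We have $|m_{ij}|=|p_j-p_i|$ on arcs, and
$$q_i\dot x_i=\sum_j a_{ij}(p_j-p_i),\qquad|\dot x_i|\le MD.\tag{7}$$

**Remark 1.** In [1], $a_{ij}\in\{0,1\}$ and there is a dwell time $\tau$. Uniform joint strong connectivity then implies (U) with $\delta=\tau$, after the window is lengthened by $2\tau$. On a strongly connected graph, consistency of the directed cycles implies that of the weak cycles [1, Theorem 7]. Hence the hypotheses of each part of [1, Theorem 2] imply those of the corresponding part of Theorem 1 below.

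## III. Main Results

We address three questions in turn. Do the agents come to rest, and how fast does the error decay? When do they all approach the target? At what distance from it do they end up?

The starting point is the following identity from [2], obtained by expanding $2\langle x_i^p,m_{ij}\rangle$:
$$\frac{d}{dt}r_i^2=\sum_j a_{ij}(r_j^2-r_i^2)-\sum_j a_{ij}|m_{ij}|^2.\tag{8}$$
By Lemma 1, $R$ is non-increasing, so all solutions are bounded.

**Lemma 3.** *Under (U), every arc $(i,j)$ of $\mathcal G_t$ satisfies*
$$|m_{ij}(t)|^2\le C\big(R(t)^2-R(t+nT)^2\big).$$

*Proof:* Let $E=\int_t^{t+T}\sum_{k,l}a_{kl}|m_{kl}|^2$. By (3) and (8), $\eta E\le R(t)^2-R(t+nT)^2$. By the Cauchy–Schwarz inequality, each $x_k$, and hence each $x_k^p$, moves at most $\sqrt{MTE}$ during $[t,t+T]$. At some time in this window, $|m_{ij}|\le\sqrt{E/\delta}$. Therefore $|m_{ij}(t)|\le\sqrt{E/\delta}+2\sqrt{MTE}$. $\square$

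### A. Set Surrounding

For consistent $W$, Lemma 3 makes $D^2$ integrable. To control the motion we need $D$ itself to be integrable, and this is our main result.

**Theorem 1.** *Assume (U).*

*(i) If $W$ is consistent, every solution of (6) satisfies*
$$\int_0^\infty\Big(D+\sum_i|\dot x_i|\Big)dt\le C\big(\ell+R(0)\big),\tag{9}$$
$$\sup_{t\ge0}tD(t)\le C\big(\ell+R(0)\big),\qquad\lim_{t\to\infty}tD(t)=0,\tag{10}$$
*where $C=C(n,M,T,\delta)$. Consequently the positions converge to points $x_i^*$ at a common distance $r^*$ from $X$, with $(x_i^*)^p=w_{ij}(x_j^*)^p$ on all arcs of $\mathcal G^w$. If $r^*>0$, then $|x_i^p(t)-(x_i^*)^p|=o(1/t)$. If $r^*=0$, then $R(t)=o(t^{-1/2})$.*

*(ii) If every $\mathcal G_t$ contains an inconsistent weak cycle, each agent converges exponentially to a point of $X$, at a rate depending only on $n,M,T,\delta$ and $W$.*

The difficulty in (i) is that the factor $h$ of Lemma 2 vanishes above a flat side of $X$. An agent can therefore slide for a long time while its projection direction stays fixed. We charge this time to the length of boundary having the relevant normals.

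*Proof:* (i) **Step 1: Entering a sector.** Summing the bound on $|m_{ij}|$ from Lemma 3 along paths of $\mathcal G_t$ gives $R(t+nT)^2\le R(t)^2-cD(t)^2$. Let
$$t_1=\inf\{t\ge0:D(t)\le R(t)/2\}.$$
For $t<t_1$ it follows that $D(t)\le2R(t)\le Ce^{-ct}R(0)$. If $t_1=\infty$, this proves all the claims. The same holds if $R(t_1)=0$, since the agents then remain at rest. Assume from now on that $t_1<\infty$ and $R(t_1)>0$.

At time $t_1$, all $p_i$ lie within $R/2$ of a vector of length $R$. We can thus write $p_i=r_ie^{\iota\theta_i}$ with $r_i\ge R/2$ and $\Theta:=\operatorname{osc}\theta\le\pi/3$. Apply Lemma 2 to the curve $q_ix_i$ and the set $q_iX$, and call the resulting measure $\mu_i$. While all $r_i$ are positive,
$$\dot r_i=\sum_j a_{ij}\big(r_j\cos(\theta_j-\theta_i)-r_i\big),\tag{11}$$
$$r_i\dot\theta_i=h_i\omega_i,\qquad\omega_i=\sum_j\beta_{ij}(\theta_j-\theta_i),\tag{12}$$
where $\beta_{ij}=a_{ij}r_j\operatorname{sinc}(\theta_j-\theta_i)$.

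As long as $\Theta<\pi/2$, we have $\beta_{ij}\ge0$ and $\dot r_i\ge-Mr_i$. By (1), the intervals $[\min\theta(t),\max\theta(t)]$ are then nested. By continuation, these properties hold for all $t\ge t_1$, with $r_i>0$ and $\Theta\le\pi/3$.

**Step 2: The distances.** Since the cosines in (11) are at least $1/2$,
$$\dot r_i\ge\tfrac12\sum_j a_{ij}(r_j-r_i)-\tfrac M2r_i.$$
Using (2) for the weights $a_{ij}/2$, we obtain $r_i(t+(n-1)T)\ge cR(t)$ for $t\ge t_1$. On $[t_1,t_1+(n-1)T]$ we use $r_i(t_1)\ge R(t_1)/2$ and $\dot r_i\ge-Mr_i$ instead. Since $R$ is non-increasing, there is $\kappa=\kappa(n,M,T,\delta)>0$ such that
$$\kappa R\le r_i\le R,\qquad\tfrac\kappa2a_{ij}R\le\beta_{ij}\le a_{ij}R\qquad(t\ge t_1).\tag{13}$$
In particular,
$$D\le\operatorname{osc}r+R\Theta\le CD.\tag{14}$$

Equation (11) also reads $\dot r=-Lr-\Delta$, where
$$0\le\Delta_i=\sum_j a_{ij}r_j\big(1-\cos(\theta_j-\theta_i)\big)\le MR\Theta^2.\tag{15}$$
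By (3), $\int_{t_1}^\infty\|\Delta\|\le CR(0)$. Integrating (4) and using $|\dot r_i|\le M\operatorname{osc}r+\Delta_i$, we get
$$\int_{t_1}^\infty\Big(\operatorname{osc}r+\sum_i|\dot r_i|\Big)dt\le CR(0).\tag{16}$$
To prove (9), it remains to bound $\int_{t_1}^\infty R\Theta$.

**Step 3: An inequality on each window.** Choose $\theta^*$ in all the nested intervals of Step 1, and put $H(t)=\max\theta(t)-\theta^*$. This function is nonnegative and non-increasing. We shall bound $\int RH$, so we may assume $H(t_1)>0$. Define
$$Q_0=\frac{2e^{MT}(nM+1)T}{\kappa},\qquad\Gamma=\max\Big\{1,\frac{Q_0}\delta\Big\}e^{(Q_0+MT)/\kappa},\qquad\lambda=\frac1{4\Gamma^n}.$$
For $k\ge0$, let $H_k=(1-\lambda)^kH(t_1)$, and let $J_k$ be the interval $\{t\ge t_1:H_{k+1}<H(t)\le H_k\}$.

Fix $k$ and put
$$\varepsilon=\lambda H_k,\qquad v(\theta)=\theta^*+H_k+\varepsilon-\theta,\qquad v_i=v(\theta_i).$$
On $J_k$ we have
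$$\varepsilon\le\min_i v_i<2\varepsilon,\qquad\max_i v_i\ge H_k.\tag{17}$$
Moreover, (12) and (13) give
$$-\frac M\kappa\le\frac{\dot v_i}{v_i}\le\frac1\kappa\sum_j a_{ij}\frac{v_j}{v_i}.\tag{18}$$

We claim that every window $[t,t+T]\subset J_k$ satisfies
$$Q:=\int_t^{t+T}\sum_{i:\,v_i\le H_k/2}\ \sum_j a_{ij}\frac{v_j}{v_i}\,du>Q_0.\tag{19}$$
Suppose instead that $Q\le Q_0$, and consider an agent with $v_i(t)<H_k/(2\Gamma)$. While $v_i\le H_k/2$, the sum on the right of (18) is counted in $Q$. By continuity,
$$v_i\le e^{Q_0/\kappa}v_i(t)<H_k/2$$
throughout the window. Also $v_j\ge e^{-MT/\kappa}v_j(t)$ throughout the window, for every $j$. For an arc $(i,j)$ of $\mathcal G_t$, it follows that
$$Q_0\ge\delta e^{-(Q_0+MT)/\kappa}\,\frac{v_j(t)}{v_i(t)},\qquad\text{so}\qquad v_j(t)\le\Gamma v_i(t).$$
By (17), some agent has $v_i(t)<2\varepsilon=H_k/(2\Gamma^n)$. Every other agent is reached from it by at most $n-1$ arcs of $\mathcal G_t$. Iteration gives $v_j(t)<H_k/(2\Gamma)$ for all $j$, contradicting (17). This proves (19).

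We now test (12) with a truncated reciprocal of $v$, an idea borrowed from Moser's logarithmic estimate for positive supersolutions [8]. Let
$$g(\theta)=\begin{cases}\varepsilon/v(\theta),&\varepsilon\le v(\theta)\le H_k/2,\\0,&\text{otherwise.}\end{cases}$$
Then $0\le g\le1$, and $g$ vanishes outside $I_k=[\theta^*+H_k/2,\theta^*+H_k]$. On $J_k$,
$$\sum_i g(\theta_i)\omega_i=\varepsilon\sum_{i:\,v_i\le H_k/2}\ \sum_j\beta_{ij}\Big(1-\frac{v_j}{v_i}\Big).$$
On the window, $e^{-MT}R(t)\le R\le R(t)$. Hence (13) and (19) yield
$$\int_t^{t+T}\sum_i g(\theta_i)\omega_i\le\varepsilon R(t)\Big(nMT-\frac\kappa2e^{-MT}Q_0\Big)=-\varepsilon TR(t)\le-\varepsilon\int_t^{t+T}R.\tag{20}$$

**Step 4: Summation.** Let $G(\theta)=\int_{-\infty}^\theta g$, so that $0\le G\le H_k$. For $[a,b]\subset J_k$, integration by parts and (16) give
$$\Big|\int_a^b g(\theta_i)r_i\dot\theta_i\Big|=\Big|\big[r_iG(\theta_i)\big]_a^b-\int_a^bG(\theta_i)\dot r_i\Big|\le CH_kR(0).$$
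Together with (5), this gives a bound independent of $b-a$:
$$\Big|\int_a^b g(\theta_i)\omega_i\Big|\le\mu_i(I_k)+CH_kR(0).\tag{21}$$

Divide any compact subinterval of $J_k$ into consecutive windows and a remainder shorter than $T$. Sum (20) over the windows and apply (21) to their union. The remainder contributes at most $TR(0)$ to $\int R$. Exhausting $J_k$, we obtain
$$\lambda\int_{J_k}RH\le\varepsilon\int_{J_k}R\le\sum_i\mu_i(I_k)+CH_kR(0).$$

The intervals $I_k$ lie in $[\theta^*,\theta^*+\pi/3]$, and each point belongs to at most $1+1/\lambda$ of them. Thus $\sum_k\mu_i(I_k)\le(1+1/\lambda)\ell$. Also $\sum_kH_k\le\pi/(3\lambda)$. Since the $J_k$ cover all times at which $H>0$,
$$\int_{t_1}^\infty RH\le C(\ell+R(0)).$$
Complex conjugation of the whole system gives the same bound with $\theta^*-\min\theta$ in place of $H$. Adding the two bounds controls $\int R\Theta$. Now (9) follows from Step 1, (7), (14) and (16).

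**Step 5: Rates.** We first show that $D(t)\le CD(s)$ whenever $s\le t$. If $s<t_1$, then $D(t)\le2R(s)<4D(s)$. If $s\ge t_1$, both $R$ and $\Theta$ are non-increasing from $s$ on. Then (4), (14) and (15) give
$$D(t)\le\operatorname{osc}r(t)+R(t)\Theta(t)\le C\big(\operatorname{osc}r(s)+R(s)\Theta(s)\big)\le CD(s).$$
Consequently $tD(t)\le C\int_{t/2}^tD$, and (10) follows from (9). The positions converge by (9), and the relations between their limits follow from $D\to0$.

Finally, (1) and (15) give $r^*\ge\min r(t)-M\int_t^\infty R\Theta^2$ for $t\ge t_1$. Therefore
$$0\le R(t)-r^*\le D(t)+C\Theta(t)\int_t^\infty D.\tag{22}$$
If $r^*>0$, then $\Theta\le CD/r^*=o(1/t)$. By (22) and $|\theta_i-\theta^*|\le\Theta$, we get $p_i-r^*e^{\iota\theta^*}=o(1/t)$. If $r^*=0$, multiplying (22) by $R(t)$ and using (14) gives $R(t)^2=O(D(t))=o(1/t)$.

(ii) By splitting at repeated nodes, we can choose an inconsistent weak cycle of $\mathcal G_t$ with at most $n$ arcs. Its weight product $w$ belongs to a finite set that excludes $1$. Let $m$ be the largest $|m_{ij}(t)|$ over the arcs of $\mathcal G_t$. Going around the cycle gives $|1-w|r_i(t)\le nm$ for a node $i$ on it, and connectivity gives $R(t)\le r_i(t)+nm$.

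Lemma 3 now implies $R(t+nT)\le(1-c')R(t)$, with $c'>0$ depending only on $n,M,T,\delta,W$. Since $|\dot x_i|\le2MR$, the claim follows. $\square$

### B. Consistent and Inconsistent Cases

We now allow arbitrary $W$, and we include cut-balanced graphs, whose links may be silent for longer and longer periods. The outcome is governed by the persistent graph.

**Theorem 2.** *Assume (U) or (B).*

*(i) For every solution of (6), the limits $\xi_i=\lim_{t\to\infty}x_i^p(t)$ exist, and*
$$\xi_i=w_{ij}\xi_j\quad\text{for all arcs }(i,j)\text{ of }\mathcal G_\infty.\tag{23}$$

*(ii) If $W$ is consistent and $\mathcal G_\infty$ is weakly connected, set surrounding is achieved.*

*(iii) If every weak component of $\mathcal G_\infty$ contains an inconsistent weak cycle, then $R(t)\to0$ for all initial conditions.*

*(iv) Suppose also that every non-persistent weight vanishes after a finite time, as is automatic for unit weights with a dwell time. Then every solution $\xi$ of (23) occurs as a limit. The condition in (iii) is then necessary. If $W$ is consistent and $\mathcal G^w$ is weakly connected, the connectivity condition in (ii) is also necessary.*

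*Proof:* (i) By (8) and Lemma 1, each $r_i$ converges and $F=\sum_{i,j}a_{ij}|m_{ij}|^2$ is integrable. Let $\xi$ be a limit point of $(x_i^p(t))_i$, so that $r_i\to|\xi_i|$. Put $\mathcal I=\{i:\xi_i\ne0\}$. For $i\notin\mathcal I$, we already have $x_i^p\to0$. For $i\in\mathcal I$ and large $t$, let $\psi_i\in(-\pi,\pi]$ be the argument of $x_i^p/\xi_i$.

Call an arc $(i,j)$ of $\mathcal G^w$ with $i\in\mathcal I$ *tight* if $\xi_i=w_{ij}\xi_j$, and *loose* otherwise. A tight arc has $j\in\mathcal I$. Since the moduli converge, there are $t_0$, $\varepsilon_0\in(0,\pi/4)$ and $m_0>0$ with the following property. Whenever $t\ge t_0$ and $\max_{\mathcal I}|\psi_i|\le\varepsilon_0$, we have $r_i\ge m_0$ on $\mathcal I$ and $|m_{ij}|\ge m_0$ on all loose arcs.

In this region, each loose arc satisfies $a_{ij}|m_{ij}|\le a_{ij}|m_{ij}|^2/m_0$. Lemma 2 therefore gives
$$\dot\psi_i=\frac{h_i}{r_i}\sum_{j:\,(i,j)\text{ tight}}a_{ij}r_j\sin(\psi_j-\psi_i)+e_i,\qquad|e_i|\le F/m_0^2.$$
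By (1), as long as the solution remains in the region after a time $s\ge t_0$,
$$\max_{\mathcal I}|\psi_i(t)|\le\max_{\mathcal I}|\psi_i(s)|+m_0^{-2}\int_s^\infty F.$$
Given $\varepsilon\in(0,\varepsilon_0)$, we can choose $s$ so that the right side is below $\varepsilon$, because $\xi$ is a limit point. The solution then never leaves the region. Hence $\psi_i\to0$ and $x_i^p\to\xi_i$. A persistent arc violating (23) would contradict the integrability of $F$.

(ii) By (23) and weak connectivity, $q_i\xi_i$ is independent of $i$.

(iii) By (23), $|\xi_i|$ is constant on each weak component, and $\xi_i=0$ on an inconsistent cycle.

(iv) Let $\xi$ satisfy (23). Choose $z_i\in X$ maximizing $\langle\cdot,\xi_i\rangle$, so that $(z_i+\xi_i)^p=\xi_i$. The state $(z_i+\xi_i)_i$ is an equilibrium once the non-persistent weights have vanished. Continuing it backwards to time zero gives a solution with limit $\xi$.

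A weak component without inconsistent cycles supports a solution of (23) that has modulus one on the component and vanishes elsewhere. This proves necessity in (iii). If $W$ is consistent and $\mathcal G^w$ is weakly connected but $\mathcal G_\infty$ is not, the same solution violates Definition 1 on an arc of $\mathcal G^w$ joining the component to its complement. $\square$

### C. Special Case: Balanced Weights

We call the weights *balanced* if there is a positive vector $\alpha$, with $\sum_i\alpha_i=1$, such that $\alpha^TL(t)=0$ for all $t$. This covers switching graphs with symmetric weights and fixed strongly connected digraphs. System (7) is then a Laplacian-gradient flow of the type used for resource allocation [9], and the conservation argument from that setting identifies its limit.

**Theorem 3.** *Let the weights be balanced, $\mathcal G_\infty$ weakly connected, and $W$ consistent. Put*
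$$z_0=\sum_i\alpha_iq_ix_i(0),\qquad Y=\Big\{\sum_i\alpha_iq_iz_i:z_1,\dots,z_n\in X\Big\}.$$
*Then $x_i^p(t)\to\bar q_i\big(z_0-P_Y(z_0)\big)$ for every $i$. The final distance is $|z_0|_Y$, and it is positive if and only if $z_0\notin Y$.*

*Proof:* The weights $\alpha_ia_{ij}$ have equal totals in the two directions across every cut. Thus (B) holds with $K=\max\alpha/\min\alpha$, and by Theorem 2 all $p_i$ tend to a common $p^*$. By (7), $\sum_i\alpha_iq_ix_i(t)=z_0$ for all $t$.

Take a limit point $x^*$ of the solution and put $y^*=\sum_i\alpha_iq_iP_X(x_i^*)\in Y$. Then $z_0=y^*+p^*$. Each $q_iP_X(x_i^*)$ maximizes $\langle\cdot,p^*\rangle$ on $q_iX$, so $y^*$ maximizes it on $Y$. This says that $y^*=P_Y(z_0)$. $\square$

**Remark 2.** The set $Y$ lies in the disc of radius $\max_{z\in X}|z|$ about the origin. Theorem 3 therefore replaces the sufficient condition $|z_0|>\max_{z\in X}|z|$ of [1, Theorems 3 and 4] by an exact one.

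## IV. Examples

The following examples show that Theorem 1(i) is sharp in its exponent, its use of strong connectivity, and its dimension.

**Example 1 (The exponent and the perimeter term).** For $a\ge2$, let $u(t)=(t+a)^{-1-1/a}$. Then $2u^3\le-\dot u\le2u$. Define
$$\zeta=2\int_t^\infty u,\qquad v=\Big(1-u^2+4\int_t^\infty u^2\Big)^{1/2},\qquad P=\zeta-u-\iota v.$$
The expression under the root has derivative $-2u(2u+\dot u)\le0$ and tends to $1$, so $v\ge1$. Also $\operatorname{Re}P=\int_t^\infty(2u+\dot u)\ge0$. The ratio $f=u/v$ is non-increasing, because $v^3\dot f=\dot u(u^2+v^2)+2u^3\le0$.

Let $X$ be the closed convex hull of all points $P(t)$ and $-\overline{P(t)}$. Differentiation gives
$$\langle\dot P(s),u(t)+\iota v(t)\rangle=\big(2u(s)+\dot u(s)\big)v(t)\big(f(s)-f(t)\big).$$
This is nonnegative for $s<t$ and nonpositive for $s>t$. Reflected points give no larger inner product, so $P(t)$ maximizes $\langle\cdot,u(t)+\iota v(t)\rangle$ on $X$. Hence $(\pm\zeta)^p=\pm u+\iota v$.

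It follows that $x_1=\zeta$, $x_2=-\zeta$ solves (6) with $a_{12}=a_{21}=w_{12}=w_{21}=1$, and
$$D(t)=2(t+a)^{-1-1/a}.$$
No exponent larger than one can therefore hold for all targets. Moreover, $R(0)^2\le3$, while each agent travels $2a^{1-1/a}$, which is unbounded in $a$. Thus $\ell$ cannot be omitted from (9).

**Example 2 (Rooted graphs do not suffice).** When $X$ is a point, consistent surrounding holds on uniformly rooted graphs [2, Section 4.3.1]. This fails for general $X$, even with unit weights and a dwell time.

Let $X$ be a regular pentagon with sides of length $3$ and outer normals $e^{\iota k\phi}$, where $\phi=2\pi/5$ and $k=0,\dots,4$. Take $w_{ij}=1$ for $i\ne j$, with indices modulo $5$. Place agent $k$ at distance one above the midpoint of side $k$. Agent $0$ never moves. If only agent $k$ moves, and it listens only to $k\pm1$, then $\dot r_k=r_{k\pm1}\cos\phi-r_k$, and its velocity along its side is $\pm r_{k\pm1}\sin\phi$.

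Repeat the following round, in which $\rho_0=\rho_5=1$ and $\chi=(1-e^{-1})\cos\phi$.

- For $k=1,\dots,4$ in turn, agent $k$ listens to $k-1$ for unit time. It ends at a distance $\rho_k\in[\chi^k,1]$, having slid by $-\rho_{k-1}\sin\phi$.
- For $k=1,\dots,4$ in turn, agent $k$ listens to $k+1$ for time $\rho_{k-1}/\rho_{k+1}$. Since $r_{k+1}$ still equals $\rho_{k+1}$, agent $k$ returns to a point above its midpoint.

All distances stay in $(0,1]$, and every agent stays above its own side. All durations lie in $[\chi^4,\chi^{-4}]$, and every round contains the path $4\to3\to2\to1\to0$. Nevertheless, the projection directions never change, $|x_1^p-x_0^p|\ge\sin\phi$ at all times, and agent $1$ oscillates forever.

**Example 3 (Dimension three).** System (6) makes sense in $\mathbb R^3$ with consistent weights $w_{ij}=q_i^{-1}q_j$, $q_i\in SO(3)$. We construct a solution under (U) whose positions do not converge.

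*The configuration.* Let $X$ be the upper half of a solid ellipsoid whose axes are the coordinate axes. There are five agents, $0,1,1',2,2'$. Let $q_1=q_{1'}=I$, let $q_2=q_{2'}$ be the rotation by $\pi/4$ about the vertical axis, and let $q_0$ turn $X$ upside down. We work in the rotated coordinates of (7) and write $g_i\in\mathbb R^2$ for the horizontal part of $p_i$.

Agent $0$ stays above the flat face, so $g_0=0$. The others stay near the point at height one above the apex. Agent $i'$ is the image of agent $i$ under the half-turn about the vertical axis. The schedule below preserves this symmetry, so $g_{i'}=-g_i$.

At the point above the apex, the derivative $A_1$ of $g_1$ with respect to horizontal position is diagonal. Its entries are $k_l/(1+k_l)$, where $k_1,k_2$ are the principal curvatures at the apex. Choose these so that $A_1=\operatorname{diag}(1/2,\epsilon^2)$. The corresponding matrix $A_2$ is $A_1$ rotated by $\pi/4$.

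*The schedule.* In a *move* $(i,b)$, with $\{i,j\}=\{1,2\}$ and $|b|\le1$, agent $i$ gives weights $(1+b)/2$ and $(1-b)/2$ to $j$ and $j'$. Agent $i'$ acts symmetrically, and the others rest. For $b=0$, we instead let $i$ and $i'$ listen to agent $0$ with unit weight. In both cases the linearized equation is $\dot g_i=A_i(bg_j-g_i)$.

A short move $\mathsf S(i,b)$ lasts $\epsilon^{-1}$, and a long move $\mathsf L(i,b)$ lasts $\epsilon^{-3}$. As $\epsilon\to0$, their linearized effects tend respectively to
$$g_i\mapsto g_i+\Pi_i(bg_j-g_i)\qquad\text{and}\qquad g_i\mapsto bg_j,$$
where $\Pi_1,\Pi_2$ are the orthogonal projections onto the directions $(1,0)$ and $(1,1)$. A *round* with parameter $b\in\{1,1/4\}$ is the sequence
$$\mathsf S(2,-1),\ \text{pause},\ \mathsf S(1,1),\ \mathsf L(2,1),\ \mathsf S(1,-1),\ \mathsf S(2,1),\ \mathsf L(1,b),\ \mathsf S(1,0),\ \mathsf L(2,1).$$
The pause lasts unit time. During it, only agent $0$ moves, listening with unit weight to one other agent. Every round yields a strongly connected graph, with integrated weights bounded below, so (U) holds.

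*One round.* Let $g=(g_1,g_2)$ and $e=((0,1),(0,1))$. Starting from $g=e$, the eight limiting moves successively produce the updated vectors
$$(-1,0),\ (-1,1),\ (-1,1),\ (1,1),\ (0,2),\ (0,2b),\ (0,2b),\ (0,2b).$$
The last three moves send every state into $\mathbb Re$ and depend linearly on $b$. The limiting round is thus $g\mapsto2b\Lambda(g)e$ for a fixed linear functional $\Lambda$ with $\Lambda(e)=1$.

Let $\mathcal C=\{g\ne0:|g-\Lambda(g)e|\le\Lambda(g)/100\}$. Fix $\epsilon$ so small that a linearized round starting at any $g\in\mathcal C$ has the following properties.

- (a) It ends in the interior of $\mathcal C$. It multiplies $\Lambda$ by a factor in $(3/2,3)$ if $b=1$, and in $(1/3,2/3)$ if $b=1/4$.
- (b) During its pause, $g_1$ and $g_2$ are at distance less than $\Lambda(g)/10$ from $\Lambda(g)(0,1)$ and $\Lambda(g)(-1,0)$, respectively.

Put $\rho=\max_i|r_i-1|$. Near the point above the apex, the projection vector is a smooth function of position, and its horizontal part vanishes on the axis. Hence the true equation for $g$ differs from its linearization by $O((|g|+\rho)|g|)$, and
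$$\dot r_i=\sum_j a_{ij}(r_j-r_i)+O(|g|^2).\tag{24}$$
By Gronwall's inequality, (a) and (b) hold for the true system whenever $|g|+\rho$ is small enough at the start of the round.

*Non-convergence.* Number the rounds $k=2,3,\dots$, and let $\Lambda_k$ be the value of $\Lambda$ at the start of round $k$. Start from $r_i=1$ and $g=\gamma e/2$, with $\gamma>0$ small. Choose $b=1$ if $\Lambda_k<\gamma/k$, and $b=1/4$ otherwise. Induction using (a) gives
$$\gamma/(3k)\le\Lambda_k\le6\gamma/k.$$
By (1) and (24), $\rho=O(\gamma^2\sum_k k^{-2})$. For small $\gamma$, the smallness needed in the induction therefore persists.

During pause $k$, we may shift agent $0$ horizontally by any of $\pm g_1,\pm g_2$. By (b), these vectors have length at most $1.1\Lambda_k$, and one of them has component at least $0.6\Lambda_k$ in any prescribed direction. We can thus reduce the horizontal distance to a chosen point by at least $\Lambda_k/2$ whenever that distance exceeds $5\Lambda_k$.

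Fix two distinct points near the center of the flat face, and start agent $0$ above one of them. Since $\sum_k\Lambda_k=\infty$ and $\Lambda_k\to0$, it can be steered alternately into shrinking horizontal neighborhoods of the two points while staying above the face. Its position does not converge.

## V. Conclusion

For bounded, uniformly strongly connected weights and a consistent configuration, the planar surrounding controller brings every agent to rest. The shape of the target enters the length and error bounds only through its perimeter. For arbitrary configurations, the projection vectors converge under uniform strong connectivity or cut balance, and their limits satisfy the constraints of the persistent graph.

We have not optimized the dependence of the constants on the network. We also leave open whether the positions always converge under cut balance alone, or when inconsistent cycles occur only at increasingly sparse times.
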